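# From the sector condition to the $p$-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the transport costs which are limits of Schrödinger problems when the reference processes are time-homogeneous Markov processes obeying a sector condition. Fix $p\ge2$ and a diffuse, locally finite measure with full support on a proper metric space. Consider the processes which preserve this measure and whose generators have sector angle at most $\frac\pi2\frac{p-2}{p-1}$, and marginals with bounded densities and compact supports. We prove that a finite continuous cost vanishing on the diagonal is a limit cost if and only if its $p$-th root satisfies the triangle inequality and, in the reversible case $p=2$, is symmetric. The same angle is the exact threshold for a locally uniform large deviation principle with cost $|y-x|^p$ on $\mathbb R^d$. The lower bounds come from a triangle inequality for the entropic cost, which holds before any limit is taken. The matching examples are built with one-sided stable random walks.

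**Contents.** 1. Introduction. 2. Markovian Schrödinger problems. 3. Statement of the main results. 4. From transport cost functions to Markov chains. 5. Proofs of the results of Section 3. 6. Growth of sectorial Laplace exponents.

## 1. Introduction

Léonard [Léo12] proved that when a sequence of reference processes obeys a large deviation principle, the associated Schrödinger problems, with a suitably moving final marginal, tend to a Monge-Kantorovich problem. The transport cost is the rate function. Brownian motion gives the quadratic cost, and Examples 4.6 of [Léo12] give $|y-x|^p$ for every $p>0$.

For $p\neq2$, these examples apply a nonlinear map to the displacement from the initial position. The particle must therefore remember where it started, unlike the particles of Schrödinger's heat bath, which follow a reversible Markov dynamics. We ask how far the convergence theorem extends with genuinely Markovian reference processes. The answer depends on their irreversibility, measured by the angle of the smallest sector which contains the numerical range of minus the generator. This angle is $0$ for a reversible process and never exceeds $\pi/2$.

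### An informal presentation of the threshold

Let $p\ge2$ and $1/p+1/q=1$. The $q$-stable process without positive jumps satisfies $\mathbb Ee^{zZ_t}=e^{tz^q}$ for $\operatorname{Re}z\ge0$. Its probability of moving a long distance $D$ to the right in time $t$ is roughly $\exp(-\mathrm{const}\cdot D^p/t^{p-1})$. Its symbol $(iy)^q$ makes the angle
$$\omega_p:=\pi-\frac{q\pi}2=\frac\pi2\cdot\frac{p-2}{p-1}\tag{1}$$
with the negative axis.

This process turns out to be extremal. For any Markov process with angle at most $\omega_p$, performing a transfer of mass in time $t\le1$ instead of time $1$ multiplies its suitably centered entropic cost by at most $t^{1-p}$. Two transfers can then be squeezed into one unit of time, and the best sharing of time gives a triangle inequality for the $p$-th root of the cost.

### Presentation of the results

Theorem 3.1 is this triangle inequality. It needs no locality, curvature or heat kernel assumption. Theorem 3.2 shows that, apart from symmetry when $p=2$, it is the only constraint on continuous limit costs which vanish on the diagonal. Thus the transport problems reached with angle $\omega_p$ are exactly the $p$-Wasserstein problems of continuous pseudo-distances, which may be asymmetric when $p>2$. Theorem 3.3 gives the same threshold in the large deviation setting. For instance, the cost $|y-x|^3$ requires the angle $\pi/4$, and this angle suffices.

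### Literature

The quadratic limit is due to Mikami [Mik04]. General costs are treated in [Léo12], where the kernels need not belong to a semigroup. Reversible random walks lead to graph distances [Léo16]; see also the survey [Léo14]. These works start from a process and compute its cost. We know of no earlier description of the attainable costs.

The closest precedent of Theorem 3.1 concerns reversible diffusions. The Benamou-Brenier formula for the entropic cost [CGP16, GLR17] yields our monotonicity statement with $p=2$. Conforti and Tamanini [CT21, Thm 1.1] compute the corresponding time derivative on manifolds under a Bakry-Émery bound. For jump processes, a related quadratic bound on the cost of rescaling a current underlies the thermodynamic uncertainty relation [GHPE16]. None of these results involves a sector angle or an exponent above $2$. Our centered cost is not the Sinkhorn divergence, whose square root violates the triangle inequality [LLMST, §7.1].

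The sector condition is the standard assumption for non-symmetric Dirichlet forms [MR92]. The use of the Phragmén-Lindelöf principle for off-diagonal estimates by Coulhon and Sikora [CS08] suggested relation (1). The jump rates of our walk are the shifted Grünwald weights [MT04], and we bound transition probabilities with exponential test functions, as in Davies' method.

### Organization of the paper

The problems are set at Section 2 and the results are stated at Section 3. The Markov chains behind our examples are built at Section 4. Section 5 contains the proofs of the main results. They rely on a one-dimensional inequality which is proved separately at Section 6.

### Notation

The state space $\mathcal X$ is a metric space whose closed balls are compact. A Borel measure is called *regular* if it is finite and positive on every open ball. We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, and $H$ for the relative entropy. The set $\mathrm P_m$ consists of the probability measures $\mu=\rho m$ with $\log\rho\in L^1(\mu)$. Norms are those of $L^2(m)$, and a function written next to an operator acts by multiplication. We put
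$$\Sigma_\omega:=\{re^{i\alpha}:r\ge0,\ |\alpha|\le\omega\}.$$
Throughout, $p\ge2$, $q=p/(p-1)$ and $\gamma=(p-1)p^{-q}$, so that $\sup_{\xi\ge0}(\xi v-\gamma\xi^q)=v^p$ for $v\ge0$.

## 2. Markovian Schrödinger problems

### The reference process

A *reference semigroup* is a jointly measurable semigroup $(R_t)_{t\ge0}$ of Markov kernels on $\mathcal X$, together with a regular invariant measure $m$, such that $(R_t)$ is strongly continuous on $L^2(m)$. Let $G$ be its generator on the complex space $L^2(m)$. Its *angle* is the least $\omega\in[0,\pi/2]$ such that
$$-\int\bar f\,Gf\,dm\in\Sigma_\omega,\qquad f\in\operatorname{dom}G.\tag{2}$$
For $\omega<\pi/2$ and $\mathcal E(f,g)=-\int gGf\,dm$, this is the sector condition
$$|\mathcal E(f,g)-\mathcal E(g,f)|\le2\tan\omega\,\sqrt{\mathcal E(f,f)\mathcal E(g,g)}$$
on real functions. The angle is unchanged when time is rescaled, and it vanishes exactly when the semigroup is $m$-reversible.

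### The entropic cost

The value of the Schrödinger problem with duration $t$ is
$$S_t(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}H\big(\pi\,\big|\,\mu(dx)R_t(x,dy)\big).$$
For $\mu,\nu\in\mathrm P_m$, its centered version is
$$\mathcal A_t(\mu,\nu):=S_t(\mu,\nu)+\tfrac12H(\mu|m)-\tfrac12H(\nu|m).$$

### Two ways of reaching a cost

A *cost* is a continuous function $c:\mathcal X^2\to[0,\infty)$ which vanishes on the diagonal. Its Monge-Kantorovich value is $T_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$.

A sequence $(R^k)_{k\ge1}$ of reference semigroups with a common invariant measure $m$ has *limit cost* $c$ if
$$\lim_{k\to\infty}\tfrac1kS^k_1(\mu,\nu)=T_c(\mu,\nu)\tag{3}$$
for all probability measures $\mu,\nu$ with compact supports and bounded $m$-densities. This is the convergence of values in [Léo12, Thm 3.3], with a fixed final marginal.

A sequence $(R^k)$, whose invariant measures $m_k$ may vary, obeys the *locally uniform LDP* with cost $c$ if the following holds. Whenever $x_k\to x$, the measures $R^k_1(x_k,\cdot)$ satisfy the large deviation principle with scale $k$ and rate function $c(x,\cdot)$. When $c(x,\cdot)$ is coercive, this is the assumption of [Léo12, Thm 3.3], made locally uniform in the initial point.

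## 3. Statement of the main results

### Before the limit

**Theorem 3.1.** *Let a reference semigroup have angle at most $\omega_p$, and let $\mu,\sigma,\nu\in\mathrm P_m$. Then $t\mapsto t^{p-1}\mathcal A_t(\mu,\nu)\in[0,\infty]$ is nondecreasing, and for all $t>0$,*
$$\mathcal A_t(\mu,\nu)^{1/p}\le\mathcal A_t(\mu,\sigma)^{1/p}+\mathcal A_t(\sigma,\nu)^{1/p}.$$

For example, if a finite continuous-time chain preserves the counting measure and has angle at most $\omega_p$, then $(-\log R_t(x,y))^{1/p}$ satisfies the triangle inequality at every time.

### The limit costs

Our main result is the following classification.

**Theorem 3.2.** *Let $m$ be a regular measure without atoms and let $c$ be a cost. The following statements are equivalent.*

*(a) Some sequence of reference semigroups with invariant measure $m$ and angles at most $\omega_p$ has limit cost $c$.*

*(b) For all $x,y,z$ we have $c(x,y)^{1/p}\le c(x,z)^{1/p}+c(z,y)^{1/p}$. If $p=2$, $c$ is also symmetric.*

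*Under (b), one can choose jump processes with bounded rates such that, for $\mu,\nu$ as in (3), every limit point of the entropic minimizers is an optimal plan for $T_c(\mu,\nu)$.*

### The large deviation version

**Theorem 3.3.**

1. *Suppose that reference semigroups with angles at most $\omega_p$ obey the locally uniform LDP with cost $c$. Then, whatever their invariant measures, for all $x_0,\dots,x_n\in\mathcal X$,*
$$c(x_0,x_n)\le n^{p-1}\sum_{i=1}^nc(x_{i-1},x_i)+\frac{n^{p-1}-1}2\sum_{i=1}^nc(x_i,x_{i-1}).$$
*The last term can be dropped if the invariant measure does not depend on $k$.*
2. *On $\mathbb R^d$, there are jump processes with bounded rates which preserve the Lebesgue measure, have angles at most $\omega_p$ and obey the locally uniform LDP with cost $|y-x|^p$.*

**Corollary 3.4.** *Let $\mathcal X=\mathbb R^d$.*

1. *Let $a>0$, $0\le\omega<\pi/2$, and let $m$ be the Lebesgue measure. Then $|y-x|^a$ is the limit cost of a sequence with angles at most $\omega$ if and only if*
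$$a\le1+\frac{\pi}{\pi-2\omega}.$$
2. *The angles $\omega^{(k)}$ of any sequence obeying the locally uniform LDP with cost $|y-x|^p$ satisfy $\liminf_k\omega^{(k)}\ge\omega_p$, and this bound is attained.*

**Remark 3.5.** Uniformity cannot be removed from Theorem 3.3-(1). Cut $\mathbb R^d$ into cubes $Q_i$, $i\in k^{-1}\mathbb Z^d$. For large $k$, choose disjoint sets $E_{ij}\subset Q_j$ of volume $k^{-2d-2}e^{-k|j-i|^a}$. Their union $E^k$ fills a fraction $O(k^{-2})$ of each cube. By the Borel-Cantelli lemma, after deleting a null set from these sets, each point belongs to finitely many $E^k$. Now resample the position uniformly, at rate one, within each class $(Q_i\setminus E^k)\cup\bigcup_jE_{ij}$. This process is reversible, and from every *fixed* $x$ it obeys the LDP with rate $|y-x|^a$, whatever $a>0$. So the pointwise assumption of [Léo12] does not detect the angle.

## 4. From transport cost functions to Markov chains

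We build a chain with angle at most $\omega_p$ which pays $kD^p/t^{p-1}$ for crossing an edge of length $D$ in time $t$. A stable walk alone does not work when $p>2$, because its long backward jumps make the reverse trip free. We therefore cut it into short blocks joined by one-way links.

### A one-sided walk

Put $a_j=(-1)^j\binom qj$. Then $a_0=1$, $a_1=-q$, $a_j\ge0$ for $j\ge2$, and $\sum_ja_j=0$. Let $r=\gamma k^{1+q/2}$. The walk $Z$ on $\mathbb Z$ starts from $0$ and jumps from $s$ to $s+1-j$ at rate $ra_j$, $j\ne1$. Its upward jumps have size one, and
$$\mathbb Ee^{zZ_t}=e^{tr\Psi(z)},\qquad\Psi(z)=e^z(1-e^{-z})^q,\quad\operatorname{Re}z\ge0.$$
For $0<y<2\pi$, the argument of $\Psi(iy)$ is $\pi-(1-q/2)(\pi-y)$. Hence
$$-\Psi(iy)\in\Sigma_{\omega_p},\qquad y\in\mathbb R.\tag{4}$$

### The network

Take a finite or countable directed graph without loops and with bounded degrees. Its edges $(i,j)$ have lengths $D_{ij}>0$ which take finitely many values. If $p=2$, assume that the graph and the lengths are symmetric. The vertices are called *hubs*.

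For large $k$, replace each edge $(i,j)$ by a *wire* made of $L=\lceil D_{ij}\sqrt k\rceil$ blocks. Block $n$ consists of one *slow* site $g_n$ and $k$ *fast* sites $(n,1),\dots,(n,k)$. We identify $g_1=i$ and $g_L=j$. The flux $J(v,w)$ from site $v$ to site $w$ is the sum of the following contributions.

- **(F1)** In block $n$, take the jump rates of $Z$ as fluxes on $\mathbb Z$. Identify $s\in\{1,\dots,k\}$ with $(n,s)$, and merge all the other integers into $g_n$, adding up the fluxes.
- **(F2)** Put a flux $\Gamma$ in both directions between $g_n$ and each $(n,s)$, and between $g_n$ and $g_{n+1}$. Here $\Gamma=12/\sin\omega_p$ if $p>2$, and $\Gamma=1$ if $p=2$.
- **(F3)** If $p>2$, put a unit flux along each cycle
$$(n,k)\to(n+1,1)\to g_{n+1}\to g_n\to(n,k).$$
If $p=2$, put instead a unit flux in both directions between $(n,k)$ and $(n+1,1)$.

Let $\eta=\exp(-k^{3/4})$. Fast sites have mass $m_v=\eta^2$, and slow sites other than hubs have mass $\eta$. Hubs have any masses which are bounded above and below by positive constants. The chain jumps from $v$ to $w$ at rate $\eta^2J(v,w)/m_v$. Denote its generator by $\mathsf G$ and its transition probabilities by $\mathsf P_t$. The total jump rate is $rq+O(1)$ at fast sites and $O(\eta kr)=o(1)$ at slow sites.

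**Proposition 4.1.** *The following statements hold, with errors uniform over the sites as $k\to\infty$.*

1. *The measure $(m_v)$ is invariant and the angle of the chain is at most $\omega_p$.*
2. *Let $\phi$ be a function on the hubs, with bounded increments along the edges, such that $\phi_j-\phi_i\le D_{ij}$. It has an extension to all sites, lying between $\phi_i$ and $\phi_j$ on the wire $(i,j)$, such that for each $\xi\ge0$,*
$$\sum_w\mathsf P_1(v,w)e^{k\xi(\phi(w)-\phi(v))}\le e^{k\gamma\xi^q+o(k)}.$$
3. *For each $t>0$ and each site $v$ of the wire $(i,j)$, both $\mathsf P_t(i,v)$ and $\mathsf P_t(v,j)$ are at least $\exp(-kD_{ij}^pt^{1-p}-o(k))$.*

*Proof.* • *Proof of (1).* Each contribution has equal inflow and outflow at every site, which gives invariance. It also follows that its form
$$\sum_{v,w}J(v,w)\overline{f(v)}\,(f(v)-f(w))$$
is unchanged when a constant is added to $f$. The form in (2) is $\eta^2$ times the sum of these forms.

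For (F1), normalize $f(g_n)=0$. We obtain the form of $Z$ at a finitely supported function on $\mathbb Z$. It belongs to $\Sigma_{\omega_p}$ by (4) and Plancherel's formula. Symmetric fluxes give nonnegative forms, which settles the case $p=2$.

When $p>2$, let $E$ be the sum of $|f(v)-f(w)|^2$ over the last three edges of a cycle in (F3). All differences of $f$ on this cycle are at most $\sqrt{3E}$ in modulus, so the form of the cycle has modulus at most $12E=\Gamma E\sin\omega_p$. These three edges belong to no other cycle and contribute $\Gamma E$ through (F2). The sum lies in $\Sigma_{\omega_p}$. We conclude because $\Sigma_{\omega_p}$ is a convex cone.

• *Proof of (2).* On the wire $(i,j)$ put
$$\phi(n,s)=\phi_i+(\phi_j-\phi_i)\frac{n-1+s/k}{L}.$$
There is one exception: if $p>2$ and $\phi_j<\phi_i$, put $\phi(n,s)=\phi_i+(\phi_j-\phi_i)n/L$. Set $\phi(g_n)=\phi(n,k)$ for $1<n<L$. Along any possible jump, $\phi$ changes by $O(k^{-1/2})$.

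Let $u=e^{k\xi\phi}$ at fast sites and $u=\eta^{1/2}e^{k\xi\phi}$ at slow sites. At a slow site,
$$\mathsf Gu/u\le O(\eta kr)\,\eta^{-1/2}e^{O(\sqrt k)}=o(1).$$
At a fast site, the values of $u$ at slow sites contribute $O(r)\eta^{1/2}e^{O(\sqrt k)}=o(1)$ to $\mathsf Gu/u$. A link to another block contributes $O(1)$.

There remain the fast sites of the same block and the diagonal term $-rq$. In the exceptional case their total contribution is nonpositive. Otherwise it is at most $r\Psi(z)$, with $z=\xi(\phi_j-\phi_i)/L$. If $p>2$, then $0\le z\le\xi/\sqrt k$. If $p=2$, then $|z|\le\xi/\sqrt k$ and $\Psi(z)=2\cosh z-2$. In both cases $r\Psi(z)\le k\gamma\xi^q+o(k)$.

Therefore $\mathsf P_1u\le e^{k\gamma\xi^q+o(k)}u$. This proves (2), since $\eta^{-1/2}=e^{o(k)}$.

• *Proof of (3).* Write $D=D_{ij}$, fix $0<t'<t$ and let $\tau=t'/L$. For each $\xi>0$,
$$k^{-1/2}\log\mathbb E\exp(\xi Z_\tau/\sqrt k)\longrightarrow(t'/D)\gamma\xi^q.$$
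The limit is differentiable on $(0,\infty)$. Hence, under the exponentially tilted law, $Z_\tau/k$ converges in probability to its derivative at $\xi$. Choosing $\xi$ so that this derivative is slightly above $1$, we obtain Cramér's lower bound
$$\mathbb P(Z_\tau\ge k)\ge\exp\big(-\sqrt k\,[(D/t')^{p-1}+o(1)]\big).\tag{5}$$

The number of jumps before $\tau$ is a Poisson variable with mean $O(k^{3/2})$, so it exceeds $k^2$ with probability at most $e^{-k}$. Any finite sequence with positive sum has a cyclic shift whose partial sums are all nonnegative. By exchangeability, (5) thus remains true with the additional requirement that $Z\ge0$ on $[0,\tau]$. On this event $Z$ visits $k-1$ before leaving $\{0,\dots,k-1\}$. The jumps (F2) and (F3) have bounded rates. So the right side of (5) also bounds from below the probability that the chain reaches $(n,k)$ from $(n,1)$ within time $\tau$.

Next, consider the event that the first jump occurs within time $1/r$ and is a prescribed one. Its probability is at least $\mathrm{const}/r$ for $(n,k)\to(n+1,1)$ and for $(n,s)\to g_n$. It is at least $\mathrm{const}\cdot\eta^2/r$ for $g_n\to(n,s)$.

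To go from a site of block $n$ to a site of block $n'\ge n$, proceed as follows. Pass through $g_n$ to $(n,1)$, cross the blocks $n,\dots,n'-1$ and their links, jump to $g_{n'}$ and wait there. If the target is a fast site, jump to it during $[t-1/r,t]$ and stay until $t$. The moves before the wait take time at most $t'+O(L/r)<t-1/r$. The waiting and staying probabilities are bounded below. The links and the first and last jumps together cost $O(L\log r+\log(1/\eta))=o(k)$. The blocks cost at most
$$L\sqrt k\,[(D/t')^{p-1}+o(1)]=kD^pt'^{\,1-p}+o(k).$$
Let $t'\uparrow t$. ∎

### Placing the network in $\mathcal X$

Represent the sites by disjoint Borel *cells* of $m$-measure $m_v$, and let $v(x)$ be the cell containing $x$. When the chain jumps, choose the new position according to $m$ conditioned on the new cell. In addition, resample the position within its cell at rate one. Points outside the cells do not move.

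This jump process has bounded rates and preserves $m$. Let $\mathsf E$ denote averaging over the cells. The form of the process at $f$ is the form of the chain at $\mathsf Ef$, plus $\|f-\mathsf Ef\|^2$. Hence its angle is at most $\omega_p$. Its successive cells follow the chain, and on the cells
$$R_1(x,dy)\ge\tfrac12\,\mathsf P_1(v(x),v(y))\,m(dy)/m_{v(y)}.\tag{6}$$

## 5. Proofs of the results of Section 3

### Proof of Theorem 3.1

We express $\mathcal A_t$ through weighted operator norms, and then compare these norms at two different times.

We need the usual dual formula. For any Markov kernel $R$, the corresponding value $S$ satisfies
$$S(\mu,\nu)=\sup_{u}\Big\{\int u\,d\nu-\int\log Re^u\,d\mu\Big\},\tag{7}$$
where $u$ runs over bounded measurable functions; compare [Léo12, Lemma 5.1]. Indeed, $S(\mu,\cdot)$ is convex. Its sublevel sets are narrowly compact, being projections of compact sets of couplings. By the Gibbs variational formula, its conjugate at $u$ is $\int\log Re^u\,d\mu$. The Fenchel-Moreau theorem gives (7).

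**Lemma 5.1.** *For $\mu,\nu\in\mathrm P_m$,*
$$\mathcal A_t(\mu,\nu)=\sup_{\phi,\psi}\Big\{\int\phi\,d\mu+\int\psi\,d\nu-\log\|e^\phi R_te^\psi\|\Big\}\ge0,$$
*where $\phi,\psi$ are bounded and measurable.*

*Proof.* Write $\mu=\rho_0m$ and $\nu=\rho_1m$. By invariance, $M(dxdy):=m(dx)R_t(x,dy)$ disintegrates as $m(dy)R_t^*(y,dx)$, with $R_t^*$ a Markov kernel. Let $S^*$ be the Schrödinger value for $R_t^*$.

A coupling $\pi=hM$ has relative entropies $\int\log(h/\rho_0(x))\,d\pi$ and $\int\log(h/\rho_1(y))\,d\pi$ in the forward and backward problems. They differ by the constant $H(\mu|m)-H(\nu|m)$, and both are infinite if $\pi\not\ll M$. Thus
$$\mathcal A_t(\mu,\nu)=\tfrac12\big(S_t(\mu,\nu)+S^*(\nu,\mu)\big)=\inf_\pi\int\log\frac{h(x,y)}{\sqrt{\rho_0(x)\rho_1(y)}}\,d\pi.\tag{8}$$
In particular $\mathcal A_t\ge0$. By Jensen's inequality,
$$\log\|e^\phi R_te^\psi\|\ge\log\int e^{\phi(x)+\psi(y)}\sqrt{\rho_0(x)\rho_1(y)}\,dM\ge\int\phi\,d\mu+\int\psi\,d\nu-\mathcal A_t(\mu,\nu).$$

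Conversely, let $f,g$ be positive with bounded logarithms, and put $e^{2\phi}=f/R_tg$ and $e^{2\psi}=g/R_t^*f$. Then
$$e^{\phi(x)+\psi(y)}=\sqrt{\frac{g(y)}{R_tg(x)}}\sqrt{\frac{f(x)}{R_t^*f(y)}},$$
and the Cauchy-Schwarz inequality in $L^2(M)$ gives $\|e^\phi R_te^\psi\|\le1$. The supremum in the lemma is therefore at least
$$\tfrac12\Big[\int\log g\,d\nu-\int\log R_tg\,d\mu\Big]+\tfrac12\Big[\int\log f\,d\mu-\int\log R^*_tf\,d\nu\Big].$$
Optimize in $f$ and $g$, and use (7) and (8). ∎

**Lemma 5.2.** *Suppose that the angle is at most $\omega_p$. Let $0<t\le1$ and $\beta=t^{1-p}$. For all bounded measurable $\phi,\psi$,*
$$\|e^{\beta\phi}R_te^{\beta\psi}\|\ge\|e^\phi R_1e^\psi\|^\beta.$$

*Proof. Bounded generator and finite measure.* Suppose first that $m$ is finite and that $G=K-\lambda$ satisfies (2), where $K$ is a nonnegative kernel such that $K1$ and $K^*1$ are bounded. We do not require $G1=0$. For bounded $u>0$ and bounded real $w$, define
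$$\mathcal H(u,w)=\int ue^{-w}G(ue^w)\,dm=\iint u(x)u(y)e^{w(y)-w(x)}\,m(dx)K(x,dy)-\lambda\|u\|^2.$$
This is a convex function of $w$. Applying (2) to $ue^{iyw}$, we see that $F(z)=\mathcal H(u,zw)$ satisfies the assumptions of Theorem 6.1 below. Since $\beta\ge1$ and $t\beta^q=\beta$, that theorem gives
$$t\,\mathcal H(u,w)\ge\beta\,\mathcal H(u,w/\beta).\tag{9}$$

Take positive $f,g$ with bounded logarithms such that $\int g\,e^Gf\,dm=1$. For $0\le s\le1$, put
$$f_s=e^{sG}f,\quad g_s=e^{(1-s)G^*}g,\quad\rho_s=f_sg_s,\quad u_s=\sqrt{\rho_s},\quad\theta_s=\log(f_s/u_s).$$
Each $\rho_s$ is a probability density, and $\dot\rho_s=g_sGf_s-f_sG^*g_s$. The differential of $\mathcal H(u_s,\cdot)$ at $\theta_s$ is $-\dot\rho_s$. By convexity,
$$\theta_s\ \text{ minimizes }\ w\mapsto\int\dot\rho_sw\,dm+\mathcal H(u_s,w).\tag{10}$$

Now put $v_s=e^{stG}(e^{\beta\psi}u_0)$ and $w_s=\log(v_s/u_s)$. All these functions are continuously differentiable in $s$ with values in $L^\infty(m)$. Using $\int\dot\rho_s\,dm=0$, then (9) and (10), we get
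$$\begin{aligned}\frac d{ds}\int\rho_sw_s\,dm&=\int\dot\rho_sw_s\,dm+t\,\mathcal H(u_s,w_s)\\&\ge\beta\Big[\int\dot\rho_s\theta_s\,dm+\mathcal H(u_s,\theta_s)\Big]=\beta\frac d{ds}\int\rho_s\theta_s\,dm.\end{aligned}$$
Integrate over $[0,1]$. We have $w_0=\beta\psi$, $e^{\theta_0}=f/u_0$, $e^{-\theta_1}=g/u_1$ and $\|u_0\|=\|u_1\|=1$. With Jensen's inequality in the first and last lines,
$$\begin{aligned}\log\|e^{\beta\phi}e^{tG}e^{\beta\psi}\|&\ge\log\int u_1e^{\beta\phi}v_1\,dm\ge\int\rho_1(\beta\phi+w_1)\,dm\\&\ge\beta\int\rho_1(\phi+\theta_1)\,dm+\beta\int\rho_0(\psi-\theta_0)\,dm\\&\ge-\beta\log\big(\|e^{-\phi}g\|\,\|e^{-\psi}f\|\big).\end{aligned}$$
As $e^G$ preserves positivity, the supremum of the last expression over $f,g$ is $\beta\log\|e^\phi e^Ge^\psi\|$.

*Infinite measure.* Compress $G=K-\lambda$ to $L^2(B,m)$, where $B$ is a ball. Condition (2) is preserved. As $B\uparrow\mathcal X$, the compressed semigroups increase to $e^{tG}$ on nonnegative functions, so both norms converge.

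*General generator.* Use the Yosida approximation $G_\lambda=\lambda^2(\lambda-G)^{-1}-\lambda$. It has the above form, with $K1=K^*1=\lambda$. It satisfies (2), because for $f=g-Gg/\lambda$,
$$-\int\bar fG_\lambda f\,dm=-\int\bar gGg\,dm+\|Gg\|^2/\lambda.$$
Moreover, as $\lambda\to\infty$,
$$(1-G_\lambda)^{-1}=(1-G/\lambda)\big(1-(1+1/\lambda)G\big)^{-1}\longrightarrow(1-G)^{-1}$$
in norm. Hence the resolvents converge in norm at every $z\notin-\Sigma_{\omega_p}$, where they are bounded by $1/\operatorname{dist}(z,-\Sigma_{\omega_p})$. Since $\omega_p<\pi/2$, dominated convergence in the Cauchy integral for the semigroup gives $\|e^{tG_\lambda}-R_t\|\to0$ for each $t>0$. The inequality passes to the limit. ∎

We can now prove the theorem. Lemmas 5.1 and 5.2 give $\mathcal A_t\le t^{1-p}\mathcal A_1$ for $t\le1$. After rescaling time, this is the announced monotonicity.

Next, let $u$ be bounded and $v=\log R_te^u$. Then
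$$\int u\,d\nu-\int\log R_{s+t}e^u\,d\mu=\Big[\int v\,d\sigma-\int\log R_se^v\,d\mu\Big]+\Big[\int u\,d\nu-\int\log R_te^u\,d\sigma\Big].$$
By (7), $S_{s+t}(\mu,\nu)\le S_s(\mu,\sigma)+S_t(\sigma,\nu)$. The entropy terms telescope, so the same inequality holds for $\mathcal A$. Thus, for $0<s<1$,
$$\mathcal A_1(\mu,\nu)\le s^{1-p}\mathcal A_1(\mu,\sigma)+(1-s)^{1-p}\mathcal A_1(\sigma,\nu).$$
The infimum over $s$ is $(\mathcal A_1(\mu,\sigma)^{1/p}+\mathcal A_1(\sigma,\nu)^{1/p})^p$. Rescaling time completes the proof. ∎

### Proof of Theorem 3.2

• *Proof of (a) ⇒ (b).* The entropies of $\mu$ and $\nu$ do not depend on $k$, so $\frac1k\mathcal A_1^k(\mu,\nu)\to T_c(\mu,\nu)$. By Theorem 3.1, $T_c^{1/p}$ satisfies the triangle inequality on the marginals allowed in (3). When $p=2$, we have $R^*_1=R_1$, and $T_c$ is symmetric by (8). Apply this to $m$ conditioned on balls which shrink to $x$, $z$ and $y$.

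• *Proof of (b) ⇒ (a).* Put $\mathsf d=c^{1/p}$. Fix $n$, and let $B_n$ be the closed ball of radius $n$ about a fixed point. Up to a null set, partition $B_n$ into sets $Q_1,\dots,Q_N$ of positive measure, with points $x_i\in Q_i$ such that $|c-c(x_i,x_j)|\le1/n$ on $Q_i\times Q_j$.

Apply Section 4 to the complete directed graph on $\{1,\dots,N\}$ with $D_{ij}=\mathsf d(x_i,x_j)+\varepsilon$. Here $\varepsilon>0$ is so small that $D_{ij}^p\le c(x_i,x_j)+1/n$. As $m$ has no atoms, the sites other than hubs can be placed in a set $E\subset Q_1$, and $m(E)\to0$ as $k\to\infty$. Hub $i$ receives the cell $Q_i\setminus E$. Put
$$c^k(x,y)=-\tfrac1k\log\mathsf P_1(v(x),v(y))\ge0.$$

By (b), the function $\phi_j=\mathsf d(x_i,x_j)$ is admissible in Proposition 4.1-(2). Optimizing in $\xi$ gives $c^k\ge c(x_i,x_j)-o(1)$ between hubs $i$ and $j$. Proposition 4.1-(3) gives $c^k\le D_{ij}^p+o(1)$ there when $i\neq j$, and $\mathsf P_1(i,i)\to1$. Finally, $c^k$ is bounded uniformly in large $k$: any two sites are joined through two hubs in three moves of duration $1/3$.

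Let $N_k$ be the number of sites, which is $O(k^{3/2})$ for fixed $n$. Let now $n=n(k)$ tend to infinity so slowly that $|c^k-c|\le3/n$ between hubs, and
$$m(E)(1+\sup c^k)\to0,\qquad\log N_k+\log(1+m(B_n))=o(k).$$
Fix $\mu,\nu$ as in (3). Every coupling gives mass at most $\mu(E)+\nu(E)=O(m(E))$ to the pairs which meet $E$. Hence
$$\sup_{\pi\in\Pi(\mu,\nu)}\Big|\int c^k\,d\pi-\int c\,d\pi\Big|\to0.\tag{11}$$

Write $H_k(\pi)=H(\pi|\mu(dx)R^k_1(x,dy))$. Relative entropy decreases when $y$ is replaced by its cell, so
$$H_k(\pi)\ge k\int c^k\,d\pi-\log N_k.\tag{12}$$
If $\pi$ is a fixed coupling with a bounded $m\otimes m$-density, (6) gives
$$H_k(\pi)\le k\int c^k\,d\pi+\log(2m(B_n))+O(1).\tag{13}$$
Such couplings have costs arbitrarily close to $T_c(\mu,\nu)$. Indeed, as in [CDPS17], cut the supports into finitely many small sets $U_a$, and replace an optimal $\pi$ by $\sum_{a,b}\pi(U_a\times U_b)\,\mu(\cdot|U_a)\otimes\nu(\cdot|U_b)$.

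Now (11)-(13) prove (3). For large $k$, the minimizer $\hat\pi^k$ exists and is unique, by compactness of $\Pi(\mu,\nu)$ and by lower semicontinuity and strict convexity of the entropy. By (3), (11) and (12), $\int c\,d\hat\pi^k\to T_c(\mu,\nu)$. Every limit point is therefore optimal. ∎

### Proof of Theorem 3.3

• *Proof of (1).* Fix $\delta>0$. Since $c$ is continuous and closed balls are compact, the locally uniform LDP provides open balls $U_i\ni x_i$ such that, for large $k$,
$$\Big|\tfrac1k\log R^k_1(x,U_j)+c(x_i,x_j)\Big|\le\delta,\qquad x\in U_i,\quad0\le i,j\le n.$$
Put $\mu_0=m_k(\cdot|U_0)$ and
$$\mu_i(dy)=\int\mu_{i-1}(dx)\frac{\mathbf 1_{U_i}(y)R_1^k(x,dy)}{R^k_1(x,U_i)}.$$
By invariance of $m_k$, each $\mu_i$ has a bounded density supported by $U_i$. So it belongs to $\mathrm P_{m_k}$. The couplings which define these measures give
$$S^k_1(\mu_{i-1},\mu_i)\le k(c(x_{i-1},x_i)+\delta).$$
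Since $\mu_n(U_n)=1$, we also have $S_1^k(\mu_0,\mu_n)\ge k(c(x_0,x_n)-\delta)$.

Theorem 3.1 and Hölder's inequality give $\mathcal A^k_1(\mu_0,\mu_n)\le n^{p-1}\sum_i\mathcal A^k_1(\mu_{i-1},\mu_i)$. With $\Delta=H(\mu_0|m_k)-H(\mu_n|m_k)$, this reads
$$S^k_1(\mu_0,\mu_n)\le n^{p-1}\sum_iS^k_1(\mu_{i-1},\mu_i)+\frac{n^{p-1}-1}2\,\Delta.$$
By Jensen's inequality, $\Delta\le\log(m_k(U_n)/m_k(U_0))$. This is $O(1)$ when $m_k$ does not depend on $k$. In general, invariance gives
$$m_k(U_{i-1})\ge m_k(U_i)\,e^{-k(c(x_i,x_{i-1})+\delta)},$$
so that $\Delta\le k\sum_i(c(x_i,x_{i-1})+\delta)$. Divide by $k$, then let $k\to\infty$ and $\delta\to0$.

• *Proof of (2).* Fix a large $n$. Take $n^{-2}\mathbb Z^d$ as the set of hubs, with the corresponding cubes $Q_i$. Draw an edge of length $|j-i|$ whenever $0<|j-i|\le1/n$. Place the sites of the wire $(i,j)$ other than its hubs inside $Q_i$, and give the rest of $Q_i$ to hub $i$. Define
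$$\Lambda^k_x(\zeta)=\frac1k\log\int e^{k\zeta\cdot(y-x)}R^k_1(x,dy).$$
For $\zeta\ne0$, Proposition 4.1-(2) with $\phi_i=i\cdot\zeta/|\zeta|$ and $\xi=|\zeta|$ gives
$$\limsup_k\sup_x\Lambda_x^k(\zeta)\le\gamma|\zeta|^q+O(1/n).$$

Conversely, fix $v\in\mathbb R^d$. From the cell of $x$, a hub $j$ within distance $O(1/n)$ is reached along at most one wire. Cut $[j,j+v]$ into $O(n)$ pieces of length at most $1/(2n)$ and round their ends to the grid. Altogether, we obtain a path of edges of total length $\ell\le|v|+O(1/n)$ which ends within $O(1/n)$ of $x+v$. Up to translations, only finitely many paths arise as $x$ varies. Allot the time $D/\ell$ to each edge of length $D$. By Proposition 4.1-(3), the final hub is occupied at time $1$ with probability at least $e^{-k\ell^p-o(k)}$. Hence
$$\liminf_k\inf_x\Lambda^k_x(\zeta)\ge\zeta\cdot v-|v|^p-O(1/n),$$
and the best $v$ gives $\gamma|\zeta|^q-O(1/n)$.

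Let $n=n(k)\to\infty$ slowly enough. Then $\Lambda^k_x(\zeta)\to\gamma|\zeta|^q$ uniformly in $x$, for all rational $\zeta$, hence for all $\zeta$ by convexity. The limit is finite and differentiable on $\mathbb R^d$. In this situation the Gärtner-Ellis theorem [DZ98, Thm 2.3.6] gives the LDP with the conjugate rate function, here $|v|^p$. It applies to the displacement from any sequence of initial points, which proves (2). ∎

### Proof of Corollary 3.4

The relation $\omega=\omega_p$ means that $p=1+\pi/(\pi-2\omega)$, and $|y-x|^{a/p}$ satisfies the triangle inequality exactly when $a\le p$. So (1) follows from Theorem 3.2.

If the bound in (2) failed, the angles would be at most $\omega_{p'}$ along a subsequence, for some $2\le p'<p$. The proof of Theorem 3.3-(1) applies along this subsequence. With $n+1$ equally spaced points on a unit segment, it gives $1\le\frac32n^{p'-p}$, which is false for large $n$. The bound is attained by Theorem 3.3-(2). ∎

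## 6. Growth of sectorial Laplace exponents

It remains to prove the inequality used at (9). It says that a Laplace exponent whose symbol lies in the sector of the one-sided $q$-stable process grows at least as fast as $z^q$. Jumps of both signs and killing are allowed.

**Theorem 6.1.** *Let $F(z)=\int e^{zx}\,\kappa(dx)-a$, where $\kappa$ is a finite nonnegative measure with compact support in $\mathbb R$ and $a\in\mathbb R$. Suppose that $-F(iy)\in\Sigma_{\omega_p}$ for all $y>0$. Then $s\mapsto F(s)/s^q$ is nondecreasing on $(0,\infty)$.*

*Proof.* The case $p=2$ follows by letting $p\downarrow2$, so assume $1<q<2$. The assumptions are preserved when $F$ is replaced by $F(s\,\cdot)$. It is thus enough to prove that $F'(1)\ge qF(1)$.

Consider the convolution of three functions on $(0,\infty)$,
$$\Phi=4\,\frac{x^{q-2}}{\Gamma(q-1)}*\sinh*\sinh,$$
where $\Gamma$ now denotes Euler's function, and extend $\Phi$ by $0$ to $(-\infty,0]$. It is continuous and nonnegative. Its Laplace transform is $4z^{1-q}(z^2-1)^{-2}$ for $\operatorname{Re}z>1$. By inversion, for every real $x$,
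$$\Phi(x)=\frac1{2\pi i}\int_{2+i\mathbb R}\frac{4z^{1-q}e^{xz}}{(z^2-1)^2}\,dz.$$
Move the contour to the imaginary axis. This is allowed because the integrand is $O(|z|^{-3-q})$ at infinity in the strip and $O(|z|^{1-q})$ at the origin, with $q<2$. The double pole at $z=1$ has residue $(x-q)e^x$. We obtain
$$(x-q)e^x=\Phi(x)+\frac4\pi\int_0^\infty\frac{y^{1-q}}{(1+y^2)^2}\operatorname{Im}\big(e^{-iq\pi/2}e^{ixy}\big)\,dy.$$
Integrate this identity against $\kappa-a\delta_0$. Since $\Phi(0)=0$,
$$F'(1)-qF(1)=\int\Phi\,d\kappa+\frac4\pi\int_0^\infty\frac{y^{1-q}}{(1+y^2)^2}\operatorname{Im}\big(e^{-iq\pi/2}F(iy)\big)\,dy.$$
The first term is nonnegative. When $F(iy)\neq0$, its argument lies in $[\pi-\omega_p,\pi+\omega_p]$. As $q\pi/2=\pi-\omega_p$, the argument of $e^{-iq\pi/2}F(iy)$ lies in $[0,2\omega_p]\subset[0,\pi]$. So the second term is nonnegative too. ∎

## References

[CDPS17] G. Carlier, V. Duval, G. Peyré and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49, 2017.

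[CGP16] Y. Chen, T. Georgiou and M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.* 169, 2016.

[CS08] T. Coulhon and A. Sikora. Gaussian heat kernel upper bounds via the Phragmén-Lindelöf theorem. *Proc. London Math. Soc.* 96, 2008.

[CT21] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280, 2021. arXiv:1912.10555.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, second edition. Springer, 1998.

[GHPE16] T. Gingrich, J. Horowitz, N. Perunov and J. England. Dissipation bounds all steady-state current fluctuations. *Phys. Rev. Lett.* 116, 2016.

[GLR17] I. Gentil, C. Léonard and L. Ripani. About the analogy between optimal transport and minimal entropy. *Ann. Fac. Sci. Toulouse Math.* 26, 2017.

[Léo12] C. Léonard. From the Schrödinger problem to the Monge-Kantorovich problem. *J. Funct. Anal.* 262, 2012. Statements are numbered as in arXiv:1011.2564.

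[Léo14] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.

[Léo16] C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.* 44, 2016.

[LLMST] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

[Mik04] T. Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. *Probab. Theory Related Fields* 129, 2004.

[MR92] Z.-M. Ma and M. Röckner. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.

[MT04] M. Meerschaert and C. Tadjeran. Finite difference approximations for fractional advection-dispersion flow equations. *J. Comput. Appl. Math.* 172, 2004.
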